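# Cross-Entropy and Derivational Entropy of Probabilistic Context-Free Grammars with Countably Many Nonterminals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Corazza and Satta proved that the probabilistic context-free grammar estimated from a tree distribution has a derivational entropy equal to the minimal cross-entropy, provided that there are finitely many rules, each of finite expected frequency. We allow countably many nonterminals and rules, each nonterminal having finite expected frequency. When the minimal cross-entropy is finite, we give an exact formula for the difference between the two entropies, and a necessary and sufficient condition for it to vanish. The condition holds for every grammar that is linear outside a finite set of nonterminals, but in general the ratio of the two entropies can be arbitrarily large. Among size distributions of finite mean, we then determine how rare large trees must be to force the equality. The threshold is the reciprocal of a tower of twos, and we locate its height up to an additive constant. In particular, bounded tree size suffices, while Poisson tails do not.

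**Index Terms**—Probabilistic context-free grammars, infinite grammars, derivational entropy, cross-entropy, Markov chains, expectation-maximization methods.

## 1 Introduction

A probabilistic context-free grammar (PCFG) generates a tree by rewriting each nonterminal independently of its context. Many useful models have this form only if infinitely many nonterminals are admitted. Examples are grammars with an unbounded supply of latent categories [2], [3], grammars whose categories carry a stack [4], and automata with countably many states.

A PCFG is fitted to a tree distribution by minimizing the cross-entropy. Corazza and Satta [1] studied this estimator for finitely many rules, each of finite expected frequency. They showed that the estimated grammar is consistent and reproduces the expected frequency of every nonterminal. Their main theorem is that its derivational entropy equals the minimal cross-entropy. The proof observes that the expected frequencies under the input and under the estimate solve the same linear system. An infinite system can have several solutions, and we shall see that the theorem can then fail.

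In this paper, we treat countably many nonterminals, each of finite expected frequency, and prove three results.

- If the minimal cross-entropy is finite, it exceeds the derivational entropy by an explicit nonnegative sum. The sum is zero if and only if a certain Markov chain, which moves from a label to the label of a random parent, is absorbed almost surely (Theorem 1).
- If the minimal cross-entropy or the mean tree size is finite, the two entropies agree whenever each rule introduces at most one nonterminal from outside a fixed finite set (Theorem 2). The theorem of [1] is the case in which this set contains all the nonterminals.
- Fix a distribution of tree sizes with finite mean. Let $\varepsilon_n$ be the part of the mean due to sizes above $n$, and let $\tau_n$ be a tower of $n$ twos. If $\varepsilon_n\le 1/\tau_{n+3}$ for infinitely many $n$, the entropies agree for every tree distribution with these sizes. If $\varepsilon_n\ge 1/\tau_{n-12}$ for all large $n$, they differ for some distribution over binary trees with exactly these sizes (Theorem 3).

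Earlier work on these questions for grammars assumes finitely many nonterminals, as far as we know. Consistency for finite samples is proved in [5], and preservation of expected frequencies in [6]. Nederhof and Satta [7] obtain consistency by renormalization, an argument that we reuse. Bottou and Viegas [8] have recently bounded the termination probabilities of smoothed estimates.

Without branching, the problem has been studied in the theory of Markov decision processes. A finite occupation measure is reproduced by the stationary strategy that it induces [9, Lemma 2], while finiteness at each single state is not enough [10]. A solution of the balance equations splits into an occupation measure and an invariant measure [11, Theorem 3.6]. Our Section 4 combines this type of decomposition with the classical time reversal of a chain [12]. Our examples show that, once trees branch, a finite mean size no longer excludes the invariant part. The resulting gap is akin to the entropy loss described by Harremoës and Topsøe [13] for maximum-entropy problems.

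The paper is organized as follows. Section 2 fixes notation, and Section 3 treats the estimator. Section 4 introduces the parent chain, which is used in Section 5 to compute the gap. Sections 6 and 7 give conditions on the rules and on the tree size, respectively. Section 8 applies the latter to training from sentences, and Section 9 concludes.

## 2 Preliminaries

A context-free grammar $G=(N,\Sigma,R,S)$ consists of nonterminals $N$, terminals $\Sigma$, rules $R$ and a start symbol $S$. The three sets are countable, and each rule $A\to\alpha$ has a finite right-hand side. We write $T(G)$ for the set of finite derivation trees with root $S$.

By a *node* we always mean a node labeled by a nonterminal. The *size* $|t|$ of a tree is its number of nodes. The multiplicities of a rule or a nonterminal in a tree, and of a nonterminal in a string, are written $f(A\to\alpha,t)$, $f(A,t)$ and $f(A,\alpha)$. We let $\delta(A,B)$ be 1 if $A=B$ and 0 otherwise.

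A PCFG $q$ assigns to each nonterminal a probability distribution over its rules. The probability $q(t)$ is the product of the probabilities of the rule occurrences in $t$. We call $q$ *consistent* if $\sum_{t\in T(G)}q(t)=1$, that is, if a random derivation terminates almost surely.

The derivational entropy of a consistent $q$, the entropy of a nonterminal, and the cross-entropy with a tree distribution $p$ are

$$
\begin{aligned}
H_d(q)&=-\sum_t q(t)\log q(t),\\
H_A(q)&=-\sum_\alpha q(A\to\alpha)\log q(A\to\alpha),\\
H(p\|q)&=-\sum_t p(t)\log q(t).
\end{aligned}\tag{1}
$$

These take values in $[0,\infty]$. Logarithms are in base 2, and $0\log 0=0\cdot\infty=0$. We write $z_+=\max(z,0)$. Finally, $\tau_0=1$ and $\tau_{n+1}=2^{\tau_n}$, so that $\tau_3=16$ and $\tau_4=65536$.

## 3 Estimation over Countable Rule Sets

Let $p$ be a distribution over finite trees with root $S$. Its *skeleton* $G$ consists of the symbols and rules that occur in trees of positive probability. Throughout the paper we assume that

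$$c_A=E_p f(A,t)<\infty\qquad\text{for every }A\in N.$$

For finite $R$, this is the assumption of [1]. It excludes little: if $c_A=\infty$ and $A$ has at least two rules, then every PCFG has infinite cross-entropy. We do not assume that $E_p|t|=\sum_A c_A$ is finite.

From now on, $q$ denotes the estimator of [1],

$$q(A\to\alpha)=\frac{E_p f(A\to\alpha,t)}{c_A}.\tag{2}$$

It is positive on $R$. Let $q'$ assign nonnegative weights to the rules, with sum at most 1 for each nonterminal. The information inequality, applied to each nonterminal, gives

$$H(p\|q')=\sum_A c_A\sum_\alpha q(A\to\alpha)\log\frac1{q'(A\to\alpha)}\ \ge\ \sum_A c_AH_A(q)=H(p\|q).\tag{3}$$

Thus $q$ minimizes the cross-entropy.

We next apply renormalization [6], [7]. For $0<\beta\le1$, let $Z_A$ be the sum of $q(t)^\beta$ over the finite trees with root $A$, and put $Z(\beta)=Z_S$. Suppose that $Z(\beta)<\infty$. Every nonterminal occurs in some tree of $T(G)$, so $0<Z_A<\infty$ for all $A$. The weights

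$$q'(A\to\alpha)=q(A\to\alpha)^\beta\,Z_A^{-1}\prod_B Z_B^{f(B,\alpha)}$$

form a PCFG, and the factors $Z_B$ telescope to give $q'(t)=q(t)^\beta/Z(\beta)$. If $H(p\|q)<\infty$, then (3) yields

$$(1-\beta)\,H(p\|q)\le\log Z(\beta).\tag{4}$$

We always have $Z(1)\le1$, and (4) gives $Z(1)\ge1$. Hence $q$ is consistent whenever $H(p\|q)$ is finite.

## 4 Expected Frequencies and the Parent Chain

Let $M_{AB}=\sum_\alpha q(A\to\alpha)f(B,\alpha)$. By (2), $c_AM_{AB}$ is the expected number, under $p$, of nodes labeled $B$ whose parent is labeled $A$. Only the root has no parent, so

$$c_B=\delta(B,S)+\sum_A c_AM_{AB}.\tag{5}$$

The expected number of nodes labeled $B$ in a random derivation of $q$, terminating or not, is

$$g_B=\sum_{k\ge0}(M^k)_{SB}.$$

This number is positive. When $q$ is consistent, it equals $E_qf(B,t)$.

To compare $g$ with $c$, we define the *parent chain*. Its states are the nonterminals and an absorbing state $\dagger$, and its transition probabilities are

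$$P(B,A)=\frac{c_AM_{AB}}{c_B},\qquad P(B,\dagger)=\frac{\delta(B,S)}{c_B}.\tag{6}$$

These sum to one by (5). Let $h_B$ be the probability that the chain started at $B$ is never absorbed.

We shall use the following computation three times. For a set $L\subseteq N$, let $Q$ be the restriction of $M$ to $L\times L$, and define the row vector

$$e_A=\delta(A,S)+\sum_{C\in N\setminus L}c_CM_{CA},\qquad A\in L.$$

The chain started at $B\in L$ stays in $L$ for $k$ steps and ends at $A$ with probability $c_A(Q^k)_{AB}/c_B$. It then leaves $L$ at the next step with probability $e_A/c_A$. Therefore

$$\Pr\nolimits_B(\text{the chain ever leaves }L)=\frac1{c_B}\sum_{k\ge0}(eQ^k)_B.\tag{7}$$

Taking $L=N$, we obtain

$$g_B=(1-h_B)\,c_B.\tag{8}$$

Two consequences follow. First, $h_B<1$ for every $B$. Second, if $E_p|t|<\infty$, then $\sum_Bg_B<\infty$, and so $q$ is consistent.

Conditioning on the first step of the chain gives

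$$h_B=\sum_{A\in N}P(B,A)\,h_A.\tag{9}$$

On iterating (9), we see that $h_B$ is at most $\sup_Ah_A$ times the probability of surviving $k$ steps from $B$. This probability tends to $h_B$, so $h_B\le h_B\sup_Ah_A$. Hence

$$\sup_Ah_A<1\quad\Longrightarrow\quad h\equiv0.\tag{10}$$

## 5 The Gap Between the Two Entropies

We can now give the general relation between the two entropies.

**Theorem 1.** *Suppose that $H(p\|q)<\infty$ or $E_p|t|<\infty$. Then $q$ is consistent and*

$$H(p\|q)=H_d(q)+\sum_{A\in N}c_A\,h_A\,H_A(q).\tag{11}$$

*If $H(p\|q)<\infty$, the following conditions are equivalent:*

1. *$H(p\|q)=H_d(q)$;*
2. *$E_qf(A,t)=E_pf(A,t)$ for every $A\in N$;*
3. *the parent chain is absorbed almost surely from every state, that is, $h\equiv0$.*

Consistency was shown in Sections 3 and 4. In a random derivation, a node labeled $A$ chooses its rule independently of the earlier choices, so $E_qf(A\to\alpha,t)=g_A\,q(A\to\alpha)$. Expanding $\log q(t)$ in (1) therefore gives $H_d(q)=\sum_Ag_AH_A(q)$. Together with (3) and (8), this proves (11).

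Conditions 2 and 3 are equivalent by (8), and they imply condition 1 by (11). For the converse, assume that the two entropies are equal and finite, and let $L=\{A: h_A>0\}$. By (11), every $A\in L$ has $H_A(q)=0$, and hence has exactly one rule. If $A\in L$ and $M_{AB}>0$, then $B\in L$ by (9).

It follows that a node labeled $A\in L$ always dominates the same subtree, and that all nodes of this subtree have labels in $L$. The subtree has $(Q^k)_{AB}$ nodes labeled $B$ at depth $k$. Moreover, $e_A$ is the expected number of maximal such subtrees with root $A$. Counting the nodes labeled $B\in L$ within these maximal subtrees, we find

$$c_B=\sum_{k\ge0}(eQ^k)_B.$$

By (7), the chain started at $B$ leaves $L$ almost surely. Outside $L$ it is absorbed almost surely, so $h_B=0$. Thus $L$ is empty, and Theorem 1 is proved.

There is also a sufficient condition that can be read from the estimated grammar: *if $H(p\|q)<\infty$ and $Z(\beta_0)<\infty$ for some $\beta_0<1$, then $H(p\|q)=H_d(q)$.* Indeed, for $\beta_0\le\beta<1$, relation (4) and $\ln z\le z-1$ give

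$$H(p\|q)\le\frac1{\ln2}\sum_t\frac{q(t)^\beta-q(t)}{1-\beta}.$$

As $\beta$ increases to 1, the right-hand side decreases to $H_d(q)$ by dominated convergence. The opposite inequality follows from (11). This parallels the role of slowly decaying distributions in [13].

We end the section with an example in which the gap is positive. Fix an integer $k\ge2$, and take nonterminals $A_1,A_2,\dots$ with start symbol $A_1$. The tree $t_x$ applies $A_y\to aA_{y+1}$ for $y=1,\dots,x-1$. It then applies $A_x\to A_{x-1}^k$, and rewrites each of the $k$ children as $a$. For $x=1$, we use the rule $A_1\to a^k$ instead. Let $p(t_x)=2^{-x}$ for $x\ge1$.

The three rules of $A_y$ have expected frequencies $2^{-y}$, $2^{-y}$ and $k2^{-y-1}$. Hence $c_{A_y}=(k+4)2^{-y-1}$, and every nonterminal has the rule probabilities

$$\frac2{k+4},\qquad\frac2{k+4},\qquad\frac k{k+4}.$$

Call their entropy $\eta_k$. The parent chain raises the index by one with probability $k/(k+4)$ and lowers it by one otherwise, index 0 standing for $\dagger$. By the gambler's ruin formula, $1-h_{A_y}=\min(1,4/k)^y$. The two entropies thus agree for $k\le4$, whereas for $k>4$,

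$$H(p\|q)=\frac{k+4}2\,\eta_k,\qquad H_d(q)=\frac{k+4}{k-2}\,\eta_k.$$

Their ratio $(k-2)/2$ is unbounded in $k$, although the size of the input tree has a geometric tail for each $k$. In fact, $H_d(q)$ tends to 0 as $k$ grows, while $p$ always has an entropy of 2 bits.

## 6 Application to Almost Linear Grammars

Call $G$ *almost linear* if there is a finite set $F\subseteq N$ such that every right-hand side contains at most one occurrence of a nonterminal outside $F$.

**Theorem 2.** *Suppose that the skeleton is almost linear, and that $H(p\|q)<\infty$ or $E_p|t|<\infty$. Then $h\equiv0$. In particular, all expected frequencies are preserved and $H(p\|q)=H_d(q)$.*

We apply (7) with $L=N\setminus F$. For $A\in L$, let $\sigma_A$ be the total probability of the rules of $A$ that introduce no symbol of $L$. We regard $\sigma$ as a column vector. Row $A$ of $Q$ sums to $1-\sigma_A$.

The grammar $q$ is consistent and reaches every nonterminal with positive probability. Hence a derivation from any $A\in L$ terminates almost surely, which gives

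$$\sum_{k\ge0}Q^k\sigma=\mathbf 1.$$

In a finite tree, the nodes with labels in $L$ form disjoint downward paths. Counting these paths by their last nodes and by their first nodes, we obtain

$$\sum_{A\in L}c_A\sigma_A=\sum_{A\in L}e_A\le1+\sum_{C\in F}c_C<\infty.$$

Now restrict $c$ to $L$, and put $c'=\sum_keQ^k$ and $d=c-c'$. By (7), $d\ge0$. Both $c$ and $c'$ solve $z=e+zQ$, so $d=dQ$. The two displays above give $c'\sigma=e\mathbf 1=c\sigma<\infty$, so $d\sigma=0$. Therefore

$$d\mathbf 1=\sum_{k\ge0}dQ^k\sigma=\sum_{k\ge0}d\sigma=0.$$

Thus $d=0$, and by (7) the chain leaves $L$ almost surely. Consequently $h_B\le\max_{C\in F}h_C<1$ for all $B$, where an empty maximum is 0. By (10), $h\equiv0$, and Theorem 1 completes the proof.

Three special cases are worth noting.

- If $N$ is finite, take $F=N$. The mean size is then automatically finite, and we recover the theorem of [1], now also for infinitely many rules.
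- With $F$ empty, we cover automata with countably many states. For finite mean length, preservation of frequencies is the result of [9] mentioned earlier. Theorem 2 also allows infinite mean length when the cross-entropy is finite.
- In a linear indexed grammar [4], the stack is passed to one child, and the others receive empty stacks. Regarding each category with its stack as a nonterminal gives an almost linear skeleton. The estimated rule probabilities may then depend on the entire stack.

## 7 Conditions Based on Tree Size

We now drop all restrictions on the rules, and ask which distributions of the size force the equality.

**Theorem 3.** *Let $\pi$ be a distribution on the positive integers with finite mean, and let $\varepsilon_n=\sum_{m>n}m\,\pi(m)$.*

*(a) Suppose that $\varepsilon_n\le1/\tau_{n+3}$ for infinitely many $n$. Then every $p$ under which $|t|$ has distribution $\pi$ satisfies $h\equiv0$. In particular, all expected frequencies are preserved, and $H(p\|q)=H_d(q)$ in $[0,\infty]$.*

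*(b) Suppose that $\varepsilon_n\ge1/\tau_{n-12}$ for all sufficiently large $n$. Then there is a $p$ under which $|t|$ has distribution $\pi$, and*

$$H_d(q)<H(p\|q)<\infty.$$

*Its skeleton has one terminal and right-hand sides of length at most two.*

### 7.1 Thin Tails Force the Equality

We prove part (a). For a node $v$, write $h(v)$ for the value of $h$ at its label, $v^-$ for its parent, and $\deg v$ for the number of its children that are nodes. The root is given a fictitious parent, at which $h=0$.

Let $\mu(t)=\max_vh(v)$, and let $\ell(t)$ be the number of nodes of degree zero. Then $1\le\ell(t)\le|t|$. Since $\sum_v(\deg v-1)=-1$, we also have $\sum_v(\deg v-1)_+=\ell(t)-1$. For $0\le s\le1$, define

$$\Gamma(s)=E_p\big[\ell(t)\,\mathbf 1\{\mu(t)>s\}\big],\qquad\Psi(s)=E_p\big[\ell(t)\,(\mu(t)-s)_+\big]=\int_s^1\Gamma(z)\,dz.$$

Our goal is to show that $\Psi(1/2)=0$.

We first bound the probability that $h$ jumps along an edge. For $0\le r<s\le1$, let $\mathcal E(r,s)$ be the event that some node satisfies $h(v)>s$ and $h(v^-)\le r$. We claim that

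$$(s-r)\,p(\mathcal E(r,s))\le\Psi(s).\tag{12}$$

Multiply (9) by $c_B$, and sum over the $B$ with $h_B>s$. All sums converge absolutely because $E_p|t|<\infty$, and we get

$$E_p\sum_{v:\,h(v)>s}\big(h(v^-)-h(v)\big)=0.$$

Put $\psi(v)=(h(v)-s)_+$. When $h(v)>s$, we have

$$h(v^-)-h(v)=\psi(v^-)-\psi(v)-(s-h(v^-))_+.$$

When $h(v)\le s$, we have $\psi(v^-)-\psi(v)\ge0$. Hence

$$
\begin{aligned}
E_p\sum_{v:\,h(v)>s}(s-h(v^-))_+&\le E_p\sum_v\big(\psi(v^-)-\psi(v)\big)\\
&=E_p\sum_v(\deg v-1)\,\psi(v)\ \le\ \Psi(s).
\end{aligned}
$$

On $\mathcal E(r,s)$, the sum on the left is at least $s-r$. This proves (12).

Next, fix $n\ge1$ with $\varepsilon_n\le1/\tau_{n+3}$, and set

$$\Phi(s)=\Psi(s)+\frac1{\tau_{n+3}},\qquad\Lambda=\sup_{0<s<1}\frac{s\,\Gamma(s)}{\Phi(s)}.$$

The supremum is finite, since $\Gamma\le E_p|t|$ and $\Phi\ge1/\tau_{n+3}$. The function $\Phi$ is absolutely continuous, with $-(\ln\Phi)'(s)\le\Lambda/s$ almost everywhere. Integrating gives

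$$\Phi(r)\le(s/r)^\Lambda\,\Phi(s)\qquad(0<r\le s\le1).\tag{13}$$

We show that $\Lambda\le\tau_{n+2}/2$. Suppose not, so that in particular $\Lambda>8$. Choose $s_0\in(0,1)$ with $s_0\Gamma(s_0)\ge\Lambda\Phi(s_0)/2$. Define

$$y_0=0,\qquad y_j=\tau_{j+2}/4,\qquad s_j=s_0\,(1-y_j/\Lambda)\qquad(1\le j\le n).$$

Then $y_j/\Lambda\le1/2$. As $1-z\ge4^{-z}$ on $[0,1/2]$, relation (13) gives $\Phi(s_j)\le4^{y_j}\Phi(s_0)$. For $0\le j<n$, the event $\mathcal E_j=\mathcal E(s_{j+1},s_j)$ therefore satisfies, by (12),

$$p(\mathcal E_j)\le\frac{\Lambda\Phi(s_0)}{s_0}\cdot\frac{4^{y_j}}{y_{j+1}-y_j}.\tag{14}$$

Consider a tree with $|t|\le n$ and $\mu(t)>s_0$, and write $\ell=\ell(t)$. Let $v_0$ be a node at which $\mu(t)$ is attained. Let $v_{i+1}=v_i^-$, ending with the fictitious parent $v_m$ of the root. Among the $m$ nodes $v_0,\dots,v_{m-1}$, only $v_0$ can have degree zero. Hence $m+\ell-1\le n$.

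We have $h(v_0)>s_{\ell-1}$ and $h(v_m)=0\le s_{\ell-1+m}$. So there is an $i<m$ with

$$h(v_i)>s_{\ell-1+i},\qquad h(v_{i+1})\le s_{\ell+i}.$$

In other words, the tree belongs to some $\mathcal E_j$ with $\ell\le j+1\le n$. Trees of size above $n$ contribute at most $\varepsilon_n\le\Phi(s_0)$ to $\Gamma(s_0)$. We conclude that

$$\Gamma(s_0)\le\Phi(s_0)+\sum_{j=0}^{n-1}(j+1)\,p(\mathcal E_j).$$

Dividing by $\Lambda\Phi(s_0)/s_0$ and using (14), we obtain

$$\frac12\le\frac1\Lambda+\sum_{j=0}^{n-1}\frac{(j+1)\,4^{y_j}}{y_{j+1}-y_j}.\tag{15}$$

Here $1/\Lambda<1/8$, and the term $j=0$ equals $1/4$. For $j\ge1$, we have $4^{y_j}=\sqrt{\tau_{j+3}}$ and $y_{j+1}-y_j\ge\tau_{j+3}/8$. Since $\sqrt{\tau_{j+3}}\ge16^{j+1}$, these terms total at most

$$\sum_{j\ge1}\frac{8(j+1)}{16^{j+1}}<\frac18.$$

The right-hand side of (15) is thus below $1/2$, a contradiction. Hence $\Lambda\le\tau_{n+2}/2$.

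Finally, apply (13) with $r=1/2$ and $s=1$. As $\Psi(1)=0$, this gives

$$\Psi(1/2)\le\frac{2^{\tau_{n+2}/2}}{\tau_{n+3}}=\frac1{\sqrt{\tau_{n+3}}}.$$

The left-hand side does not depend on $n$, and $n$ can be taken arbitrarily large. So $\Psi(1/2)=0$. Every nonterminal occurs with positive probability, and therefore $h_A\le1/2$ for all $A$. By (10), $h\equiv0$. Part (a) now follows from (8) and (11).

### 7.2 Thicker Tails Allow a Gap

We prove part (b) by making the parent chain a random walk with positive drift. As in Section 5, branching supplies the upward steps. The new ingredient is that a label of index $x$ is reached from the root along a very short path.

Let $D_0=0$ and $D_{i+1}=2^{D_i}$, so that $D_{i+1}=\tau_i$. The nonterminals are $S,A_0,A_1,\dots$, and the only terminal is $a$. For $x\ge1$, let $m=m(x)$ be the largest index with $D_m<x$. We define a tree $\gamma_x$, called a *block*, in three stages.

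1. It begins with a path labeled $A_{x-D_m},\dots,A_{x-D_1},A_{x-D_0}=A_x$, whose nodes are linked by rules of the form $A_y\to aA_z$.
2. From the last node, it applies $A_x\to A_{x-1}A_x$ four times, and then $A_x\to A_{x-1}A_{x-1}$ once.
3. It rewrites each of the six resulting nodes labeled $A_{x-1}$ as $a$.

The block has $m+11$ nodes. Put $b_x=m+12$, and note that $b_x\le x+11$ and $b_x\to\infty$.

To sample from $p$, draw $n$ from $\pi$, and independently draw $x\ge1$ with probability $1/(x(x+1))$. With a probability $\theta_x$ to be fixed below, let $J=\lfloor(n-1)/b_x\rfloor$, and otherwise let $J=0$. Apply $S\to A_{x-D_m}S$ a total of $J$ times, expanding each left child as a copy of $\gamma_x$. Then apply $S\to aS$ a total of $n-1-Jb_x$ times, and finish with $S\to a$. The tree has exactly $n$ nodes, so its size has distribution $\pi$.

For $n>b_x$, we have $\lfloor(n-1)/b_x\rfloor\ge n/(2b_x)$. The expected number of copies of $\gamma_x$ is therefore $\theta_xw_x$, where

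$$w_x=\frac{E_\pi\lfloor(n-1)/b_x\rfloor}{x(x+1)}\ge\frac{\varepsilon_{b_x}}{2b_x\,x(x+1)}.$$

The hypothesis implies that every $\varepsilon_n$ is positive. For large $x$, it also gives

$$\varepsilon_{b_x}\ge1/\tau_m=2^{-D_m}\ge2^{-x}.$$

Hence $\kappa=\inf_x4^xw_x$ is positive. We choose $\theta_x=\kappa4^{-x}/w_x\le1$, so that the expected number of copies of $\gamma_x$ is exactly $\kappa4^{-x}$.

We next check that the cross-entropy is finite. Number the rules of each nonterminal as follows.

- The rules $S\to a$, $S\to aS$ and $S\to A_yS$ receive the numbers $1$, $2$ and $y+2$.
- The rules $A_y\to a$, $A_y\to A_{y-1}A_y$, $A_y\to A_{y-1}A_{y-1}$ and $A_y\to aA_z$ receive the numbers $1$, $2$, $3$ and $z+2$, where $z\ge2$.

Give weight $2^{-j}$ to a rule with number $j$. The rules in a copy of $\gamma_x$, and the rule that attaches it, have numbers at most $x+2$. By (3),

$$H(p\|q)\le2E_p|t|+\kappa\sum_{x\ge1}4^{-x}\,b_x\,(x+2)<\infty.$$

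It remains to compute the parent chain. Fix $y\ge1$. In units of $\kappa4^{-y}$, the expected numbers of nodes labeled $A_y$ are as follows.

- The six lowest nodes of $\gamma_{y+1}$ contribute $6/4$. Their parents are labeled $A_{y+1}$.
- The four nodes labeled $A_y$ below the path of $\gamma_y$ contribute $4$. Their parents are labeled $A_y$.
- For each $i\ge0$, one node on the path of $\gamma_{y+D_i}$ contributes $4^{-D_i}$. Its parent is labeled $A_{y-(D_{i+1}-D_i)}$ if this index is positive, and $S$ otherwise.

These weights do not depend on $y$. Until it reaches $S$, the chain is therefore a random walk on the index, with independent and identically distributed steps, and it reaches $S$ when the walk first becomes nonpositive. The mean step is a positive multiple of

$$\frac32-\sum_{i\ge0}4^{-D_i}(D_{i+1}-D_i)\ \ge\ \frac32-\Big(1+\frac14+\frac2{16}+\frac{12}{256}+\sum_{i\ge4}2^{-D_i}\Big).$$

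Since $D_4=16$, the last sum is at most $2^{-15}$. The expression in parentheses is thus below $1.43$, and the mean step is positive.

By the strong law of large numbers, the walk started at 0 has an almost surely finite infimum. When started at a large enough $y$, it therefore stays positive forever with positive probability. Thus $h_{A_y}>0$, and Theorem 1 gives $H_d(q)<H(p\|q)$. This completes the proof of Theorem 3.

As an illustration, take $\pi(i+1)=1/(e\cdot i!)$ for $i\ge0$, the size distribution of the example in [1, Section 5]. Here $\varepsilon_n\ge1/(e\cdot n!)$, so part (b) applies. The same holds for geometric tails, and for tails that decay like the reciprocal of any fixed number of iterated exponentials.

## 8 Application to Sentence Samples

Let $q_0$ be a PCFG in Chomsky normal form with countably many nonterminals. Let $p_C$ be a distribution over sentences of bounded length, each having positive probability $q_0(w)$. The empirical distribution of a finite corpus is the typical case. As in [1, Section 6], one step of expectation-maximization applies the estimator (2) to

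$$p(t)=p_C(w_t)\,\frac{q_0(t)}{q_0(w_t)},$$

where $w_t$ is the yield of $t$. Even for a corpus of one sentence, this distribution may involve infinitely many nonterminals, so the theorem of [1] does not apply.

Every tree for $w$ has $2|w|-1$ nodes, however, so $\varepsilon_n=0$ for large $n$. By Theorems 1 and 3(a), the new grammar $q$ is consistent, reproduces the posterior expected frequency of every nonterminal, and satisfies $H(p\|q)=H_d(q)$. It again gives positive probability to every sentence in the support of $p_C$, so the same conclusions hold at every iteration.

## 9 Concluding Remarks

With countably many nonterminals of finite expected frequency, a finite minimal cross-entropy is an upper bound on the derivational entropy of the estimate. The bound is attained exactly when the parent chain is absorbed almost surely. Almost linear rules guarantee this. For unrestricted rules, a guarantee based on tree size alone needs tails as thin as the reciprocal of a tower.

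The towers in the two parts of Theorem 3 differ in height by 15, and we have not optimized this constant. Size distributions that satisfy neither hypothesis remain unclassified.
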